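# A Restarted Modified Fletcher–Reeves Method with Armijo Steps Has Optimal Complexity for Functions with Lipschitz Gradient and Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified Fletcher–Reeves direction of Zhang, Zhou and Li is combined with restarts and with an Armijo search that moves up or down a fixed geometric grid. The method uses no interpolation and no problem constants. Let the objective be bounded below, possibly nonconvex, with Lipschitz gradient. If its Hessian is also Lipschitz, the method finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-7/4})$ function and gradient evaluations. This matches the lower bound for first-order methods, with no logarithmic factor. Without a condition on the Hessian, the same method needs $O(\epsilon^{-2})$ evaluations. Under the Polyak–Łojasiewicz inequality with condition number $\kappa$ and a uniformly continuous Hessian, it needs $O(\sqrt\kappa\log(1/\epsilon))$ evaluations, plus a number independent of $\epsilon$. We also show that the modified Dai–Yuan method, whose global convergence was left open, can fail under the strong Wolfe conditions on a strictly convex quadratic in two variables.

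**Keywords** Conjugate gradient methods · Backtracking line search · Evaluation complexity · Jamming · Unconstrained optimization

**Mathematics Subject Classification** 90C30 · 90C60

## 1 Introduction

Conjugate gradient (*CG*) methods of Fletcher–Reeves (*FR*) [1] and Dai–Yuan (*DY*) [2] type have a good convergence theory, but they can jam: the direction becomes almost orthogonal to the gradient and the steps collapse [3]. Zhang, Zhou and Li [4] introduced a modified direction (*MFR*) that gives descent under any line search. Zhang and Zhou [5] and Stanimirović, Ivanov, Djordjević and Brajević [6] combined this direction with hybrid parameters.

The methods of [6] use plain backtracking, and the *CG* theorems there give $\liminf\|g_k\|=0$. The experiments suggest more. With the parameters of [6], a backtracked step on a parabola is about 1.6 to 2 times the exact step, so conjugacy is lost at once. Yet on the quadratic QF1, the *MLSCD* method takes 8654 iterations, while its three competitors each take over 230,000 [6, Table 1]. This raises a question. Can a classical *CG* direction with such crude steps be provably faster than gradient descent?

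We show that it can, for the *MFR* direction with suitable restarts. Suppose that the gradient is $L$-Lipschitz with $L\ge1$, the Hessian is $M$-Lipschitz, and the initial optimality gap is $\Delta$. For any fixed Armijo parameters $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$, our method finds an $\epsilon$-stationary point in

$$O\Big(\log L+\frac{\sqrt{L\Delta}}{\epsilon}+\frac{\Delta L^{1/2}M^{1/4}}{\epsilon^{7/4}}\Big)$$

evaluations, counting all rejected trial steps. It knows none of $L$, $M$ and $\Delta$. To our knowledge, the published dimension-free bounds for nonlinear *CG* methods with Armijo steps on nonconvex functions are no better than $O(\epsilon^{-2})$.

The proof uses the fact that backtracking steps lie on a grid. On a quadratic, a certain quantity is monotone while the step stays at one grid value. This prevents a step that is already short from falling through a further level of the grid. The argument needs no convexity and is stable under small changes of the Hessian.

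Section 2 recalls the directions and the related results. Section 3 defines the method, termed *RMFR*, and Sect. 4 proves the complexity bounds. Section 5 answers, for Wolfe line searches, a question on the modified *DY* method recorded in [6]. Section 6 concludes.

## 2 Preliminaries

We minimize $f:\mathbb R^n\to\mathbb R$, with gradient $g$, by iterations $x_{k+1}=x_k+t_kd_k$. Write

$$g_k=g(x_k),\qquad G_k=\|g_k\|^2,\qquad y_k=g_{k+1}-g_k .$$

The methods of [4, 5] and the two *CG* methods of [6] take $d_0=-g_0$ and

$$d_k=\mathfrak D(\beta_k,g_k,d_{k-1}):=-\Big(1+\beta_k\frac{g_k^Td_{k-1}}{G_k}\Big)g_k+\beta_kd_{k-1}.\tag{1}$$

For every $\beta_k$, this gives

$$g_k^Td_k=-G_k.\tag{2}$$

The choices

$$\beta_k^{FR}=\frac{G_k}{G_{k-1}},\qquad \beta_k^{DY}=\frac{G_k}{y_{k-1}^Td_{k-1}}$$

define the *MFR* method [4] and the *MDY* method [7]. By (2), the Conjugate Descent parameter equals $\beta_k^{FR}$ here. Thus *MFR* is the Conjugate Descent branch of *MLSCD*.

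Fix $\sigma\in(0,\frac12)$ and a backtracking factor $\beta\in(0,1)$. At a point $x$, for a direction with $g(x)^Td=-\|g(x)\|^2$, the Armijo condition reads

$$\mathcal A(d,t):\qquad f(x+td)\le f(x)-\sigma t\|g(x)\|^2 .$$

Several kinds of rates are known for nonlinear *CG* methods. Lenard [8] proved $n$-step quadratic convergence of restarted methods with sufficiently accurate line searches. Das Gupta et al. [9] studied exact line search on smooth strongly convex functions, and gave examples on which classical methods do not beat gradient descent. The restarted methods in [10, 11] have $O(\epsilon^{-2})$ bounds for nonconvex functions. Karimi and Vavasis [12] reached the optimal convex rates by using a step that is exact on quadratics and switching to accelerated gradient steps when necessary.

The order $\epsilon^{-7/4}$ is known for other algorithms. Up to logarithms, it holds for a guarded accelerated gradient method [13] and for Newton-*CG* [14]. Li and Lin [15] removed the logarithm with restarted momentum methods. Marumo and Takeda [16] gave a parameter-free heavy-ball method that also covers Hölder Hessians, with the same exponents as in Theorem 4.1 below. For small $\epsilon$ and large dimension, the matching lower bound $\Omega(\Delta L^{1/2}M^{1/4}\epsilon^{-7/4})$ holds for deterministic [17] and randomized [18] first-order methods.

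We borrow two devices. Restarting when a convex combination of gradients is short goes back to Wolfe [19]. Testing the gradient at an average of the iterates is used in [15, 16]. Apart from elementary calculus, everything needed is proved below.

## 3 A Restarted MFR Conjugate Gradient Method

Define the constants

$$a=2(1-\sigma)\in(1,2),\qquad \theta=\frac{1-\beta}{20},\qquad \nu=\beta\theta^2 .$$

Our line search differs from that of [6] in two ways.

First, it starts from the previous step and may enlarge it. Some enlargement is needed: in one variable, (1) is steepest descent, and steps $t\le1$ require order $1/\mu$ iterations to halve $\mu x^2/2$.

Second, each reduction is followed by a *probe*, which is one Armijo test along $-g$ with a much longer step. A successful probe indicates that curvature along the gradient does not explain the reduction. The counter $c$ records consecutive reductions of this kind.

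---

**Algorithm 1** Armijo search on the grid, with a jamming test.

**Require:** A point $x$, a direction $d$, the current step $t$ and counter $c\in\{0,1\}$. Both $t$ and $c$ are updated in place.

1. If $\mathcal A(d,t)$ fails, go to Step 3.
2. (Expansion) While $\mathcal A(d,t/\beta)$ holds, set $t:=t/\beta$ and $c:=0$. Then return.
3. (Reduction) Set $t:=\beta t$. If $\mathcal A(-g(x),t/\nu)$ holds, set $c:=c+1$; otherwise set $c:=0$.
4. If $c=2$, report a *jam* and return.
5. If $\mathcal A(d,t)$ holds, return; otherwise go to Step 3.

---

**Algorithm 2** RMFR method.

**Require:** A starting point $z_0$ and a tolerance $0<\epsilon<\|g(z_0)\|$.

1. Set $z:=z_0$, $t:=1$, $c:=0$ and $\eta:=2^I\epsilon$, where $I=\lceil\log_2(\|g(z_0)\|/\epsilon)\rceil$.
2. (Restart) If $\|g(z)\|\le\epsilon$, STOP with $z$. Set $t:=t\beta^{-c}$ and then $c:=0$. Set $k:=0$, $x_0:=z$, $d_0:=-g_0$ and $\gamma_0:=1/G_0$.
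3. Let $\Gamma_k=\sum_{i=0}^k\gamma_i$. If $\Gamma_k\ge8/\eta^2$, compute $\bar x=\Gamma_k^{-1}\sum_{i=0}^k\gamma_ix_i$ and do the following.
   - If $\|g(\bar x)\|\le\epsilon$, STOP with $\bar x$.
   - If $\|g(\bar x)\|\le\eta$, set $\eta:=\eta/2$.
   - Let $z$ be whichever of $x_k$ and $\bar x$ has the smaller value of $f$, and go to Step 2.
4. Call Algorithm 1 at $(x_k,d_k)$ and set $t_k:=t$. If it reports a jam, set $z:=x_k-(t_k/\nu)g_k$ and go to Step 2.
5. Set $x_{k+1}:=x_k+t_kd_k$. If $\|g_{k+1}\|\le\epsilon$, STOP with $x_{k+1}$.
6. Set $\omega_k:=y_k^Td_k/G_k$. If $\omega_k<\beta/2$, set $z:=x_{k+1}$ and go to Step 2.
7. Set $d_{k+1}:=\mathfrak D(\beta^{FR}_{k+1},g_{k+1},d_k)$, $\gamma_{k+1}:=\omega_k/G_{k+1}$ and $k:=k+1$. Go to Step 3.

---

The sums in Step 3 can be updated recursively, so the storage is $O(n)$.

A *cycle* runs from one visit to Step 2 until the next visit or STOP. A cycle *fails* if it returns to Step 2 without halving $\eta$. A *stage* consists of all cycles that start with the same $\eta$. Every cycle of a stage except the last one fails. Also, $\eta$ never falls below $\epsilon$.

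### 3.1 Basic Properties of the RMFR Method

The following assumption is in force in Sects. 3 and 4.

**Assumption 3.1** *The function $f$ has a finite infimum $f_*$, and $g$ is Lipschitz continuous on $\mathbb R^n$ with a constant $L\ge1$.*

The normalization $L\ge1$ only reflects the first trial step $t=1$. By the descent lemma,

$$\mathcal A(-g(x),t)\ \text{ holds for }0<t\le1/L,\qquad \|g(x)\|^2\le2L(f(x)-f_*).\tag{3}$$

Within a cycle, put

$$p_k=d_k/G_k,\qquad h_k=t_kG_k,\qquad s_k=t_kd_k=h_kp_k .$$

These quantities are also defined for a search that reports a jam, although $s_k$ is then not taken. By (2), $g_k^Tp_k=-1$, so $\|g_k\|\,\|p_k\|\ge1$. The next lemma is a form of the usual recursion for *FR* and *DY* directions [2, 4].

**Lemma 3.1** *Within a cycle, all $\gamma_k$ are positive, and*

$$p_k=-\sum_{i=0}^k\gamma_ig_i,\qquad \|p_k\|^2\le2\Gamma_k .\tag{4}$$

*Proof* Positivity follows from Step 6. Since $g_{k+1}^Tp_k=\omega_k-1$, formula (1) gives

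$$p_{k+1}=p_k-\frac{\omega_k}{G_{k+1}}\,g_{k+1}.\tag{5}$$

Hence $\|p_{k+1}\|^2=\|p_k\|^2+(2-\omega_k)\gamma_{k+1}$. Since $p_0=-\gamma_0g_0$ and $\|p_0\|^2=\gamma_0$, induction proves (4). □

**Lemma 3.2** *Every call of Algorithm 1 terminates, and always $t\ge\underline t:=\beta^2\nu/L$. Suppose that a cycle with tolerance $\eta$ has executed the searches $0,\dots,m$, and put $H=\sum_{k=0}^mh_k$. The resulting moves decrease $f$ by at least $\sigma H$, and*

$$\|p_k\|\le\frac4\eta\quad(0\le k\le m),\qquad \sum_{k=0}^m\sqrt{t_k}\le\frac4\eta\sqrt{\frac H\beta}.\tag{6}$$

*Proof* We claim that $t\beta^{-c}\ge\nu/L$ after every update. This holds initially. A restart, or a reduction with a successful probe, leaves $t\beta^{-c}$ unchanged. An expansion does not decrease it, because $c\le1$ beforehand. After an unsuccessful probe, (3) gives $t>\nu/L$. This proves the claim.

Since $c\le2$, we get $t\ge\underline t$, so the reductions terminate. The expansions terminate because $f$ is bounded below.

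An ordinary step decreases $f$ by at least $\sigma h_k$. The move after a jam decreases it by at least $\sigma h_k/\nu\ge\sigma h_k$.

Search $k$ is executed only if $\Gamma_k<8/\eta^2$, so (4) gives the first part of (6). Finally, $h_0\gamma_0=t_0$, and $h_k\gamma_k=t_k\omega_{k-1}\ge\beta t_k/2$ for $k\ge1$. By the Cauchy–Schwarz inequality, $\sum_k\sqrt{t_k}\le\sqrt{2H\Gamma_m/\beta}$, which gives the second part. □

## 4 Complexity of the RMFR Method

The restarts keep the steps from collapsing. The difficulty is to show that they do not occur too often.

### 4.1 The Grid as a Barrier to Jamming

The next lemma is the central step. It shows that Steps 4 and 6 cannot cause a restart until the Hessian has changed appreciably. The Hessian may be indefinite.

**Lemma 4.1** *Let $f\in C^2$, and suppose that a cycle has executed the searches $0,\dots,m$. Let $\mathcal B$ be the closed ball with center $x_0$ and radius $\nu^{-1}\sum_{k=0}^m\|s_k\|$. Assume that*

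$$\|\nabla^2f(x)-\nabla^2f(x')\|\le\delta\quad(x,x'\in\mathcal B),\qquad \delta\sum_{k=0}^mh_k\|p_k\|^2\le\nu .$$

*Then search $m$ does not report a jam, and $\omega_m\ge\beta/2$.*

*Proof* For $0\le k\le m$, define

$$A_k=\int_0^1\nabla^2f(x_k+us_k)\,du,\qquad \omega_k=h_kp_k^TA_kp_k,\qquad q_k=-t_kg_k^TA_kp_k,\qquad e_k=\delta h_k\|p_k\|^2 .$$

If the step $s_k$ is taken, then $y_k=h_kA_kp_k$, so this $\omega_k$ agrees with the one in Step 6. We have $\sum_ke_k\le\nu$ and

$$t_k\delta\le t_k\delta\|g_k\|\,\|p_k\|\le e_k.\tag{7}$$

Since $\|g_k\|\le\|d_k\|$ and $\nu<\beta$, the ball $\mathcal B$ contains the segments from $x_k$ to $x_k+s_k/\beta$ and to $x_k-(t_k/\nu)g_k$. Any two averages of Hessians on $\mathcal B$ differ by at most $\delta$ in norm.

*Step 1: consequences of the Armijo tests.* By Taylor's theorem, $\mathcal A(d,t)$ at $x_k$ is equivalent to $t\,d^TBd\le aG_k$, where $B$ is the Hessian at a point of the tested segment. The condition $\mathcal A(d_k,t_k/\beta)$ fails for every $k\le m$, including at a jam. The condition $\mathcal A(d_k,t_k)$ holds for $k<m$. Therefore

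$$\omega_k>\beta a-\nu\ge\beta/2\quad(k\le m),\qquad \omega_k\le a+\nu\le3\quad(k<m).\tag{8}$$

It remains to exclude a jam.

Call an index $k$ *marked* if search $k$ made at least one reduction and its last probe succeeded. Then $\mathcal A(-g_k,t_k/\nu)$ holds. By (7), every average $A$ of Hessians on $\mathcal B$ satisfies

$$t_k\,g_k^TAg_k/G_k\le a\nu+t_k\delta\le3\nu\qquad(k\text{ marked}).\tag{9}$$

The index $0$ is not marked, since otherwise $\omega_0=t_0g_0^TA_0g_0/G_0\le3\nu<\beta/2$.

*Step 2: a scalar recursion.* For $k<m$, put

$$r_k=\frac{t_{k+1}}{t_k},\qquad v_k=\frac{\|y_k\|^2}{G_k},\qquad \rho_k=\frac{g_{k+1}^TA_kg_{k+1}}{G_{k+1}},\qquad \xi_k=t_k\omega_k\rho_k-v_k .$$

From $y_k=h_kA_kp_k$ we get $q_k=-g_k^Ty_k/G_k$. Hence

$$q_k^2\le v_k,\qquad \frac{G_{k+1}}{G_k}=1-2q_k+v_k,\qquad t_kg_{k+1}^TA_kp_k=v_k-q_k .$$

Substituting (5) gives two exact identities:

$$
\begin{aligned}
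t_kG_{k+1}\,p_{k+1}^TA_kp_{k+1}&=\omega_k(1-2q_k+v_k)-2\omega_k(v_k-q_k)+t_k\omega_k^2\rho_k=\omega_k(1+\xi_k),\\
-t_k\,g_{k+1}^TA_kp_{k+1}&=q_k-v_k+t_k\omega_k\rho_k=q_k+\xi_k .
\end{aligned}
$$

Multiply them by $r_k$ and replace $A_k$ by $A_{k+1}$. Using (7), we obtain

$$|\omega_{k+1}-r_k\omega_k(1+\xi_k)|\le e_{k+1},\qquad |q_{k+1}-r_k(q_k+\xi_k)|\le e_{k+1}.\tag{10}$$

*Step 3: the state at a marked index.* We claim that, if $k+1$ is marked, then

$$r_k=\beta,\qquad \omega_k\ge a-2\theta,\qquad q_k\le4\theta,\qquad \omega_{k+1}\le\beta(a+2\theta),\qquad q_{k+1}\ge-5\theta .\tag{11}$$

Indeed, $r_k\in\{\beta,\beta^2,\dots\}$, and $r_kt_k\rho_k\le3\nu$ by (9). Thus (8) and (10) give

$$\beta a-\nu<\omega_{k+1}\le r_k\omega_k+3\nu\omega_k^2+\nu\le r_ka+29\nu .\tag{12}$$

If $r_k\le\beta^2$, this implies $\beta(1-\beta)<30\nu$, that is, $20\theta<30\theta^2$. This is false, so $r_k=\beta$. Consequently,

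$$\xi_k\le t_k\omega_k\rho_k\le9\theta^2 .$$

Again by (8) and (10), $\omega_k(1+\xi_k)\ge a-2\theta^2$. Since $0<\omega_k\le a+\theta^2$ and $a>1$, we get $\xi_k\ge-3\theta^2$. Therefore

$$q_k^2\le v_k=t_k\omega_k\rho_k-\xi_k\le12\theta^2,$$

and so $|q_k|\le4\theta$. These bounds, together with (10) and (12), give

$$\omega_k\ge a-2\theta^2-\omega_k\xi_k\ge a-29\theta^2,\qquad \omega_{k+1}\le\beta(a+29\theta^2),\qquad q_{k+1}\ge-4\theta-4\theta^2 .$$

As $\theta<1/20$, (11) follows.

*Step 4: a level of the grid cannot be crossed.* Suppose that search $m$ reports a jam. Then $m$ is marked, so $m\ge1$. By (11), this search made exactly one reduction, so it began with $c=1$.

The cycle began with $c=0$, and $c$ changes only when $t$ does. Hence the previous change of $t$ was a reduction with a successful probe, in some search $j<m$ of this cycle. The index $j$ is marked, so $j\ge1$, and

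$$t_j=t_{j+1}=\dots=t_{m-1}.$$

For $j\le k\le m-2$ we have $r_k=1$. Then (8) and (10) give

$$\log\frac{\omega_{k+1}}{\omega_k}\le\frac{\omega_{k+1}}{\omega_k}-1\le\xi_k+\frac{2e_{k+1}}\beta\le q_{k+1}-q_k+\frac{3e_{k+1}}\beta .$$

Sum these inequalities, the sum being empty if $j=m-1$. Applying (11) at the marked indices $j$ and $m$, we find

$$\log\frac{\omega_{m-1}}{\omega_j}\le q_{m-1}-q_j+3\theta^2\le10\theta .$$

On the other hand, (11) also gives

$$\log\frac{\omega_{m-1}}{\omega_j}\ge1-\frac{\omega_j}{\omega_{m-1}}\ge1-\beta-\frac{4\beta\theta}{a-2\theta}\ge15\theta .$$

This contradiction excludes a jam. □

### 4.2 The Cost of a Stage

Call $R>0$ *admissible for $\eta$* if $f\in C^2$ and

$$\|\nabla^2f(x)-\nabla^2f(x')\|\le\eta/R\qquad\text{whenever }\|x-x'\|\le R .$$

**Lemma 4.2** *Let $H$ be the sum of the $h_k$ over a failed cycle with tolerance $\eta$. Then $H\ge\underline t\,\eta^2/8$. If $R$ is admissible for $\eta$, then also $H\ge\nu\eta R/16$.*

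*Proof* If $\Gamma_0\ge8/\eta^2$, then $\bar x=x_0$ and $\|g(\bar x)\|\le\eta$, so the cycle does not fail. A failed cycle therefore has $G_0>\eta^2/8$ and executes search $0$. This proves the first bound.

Let $m$ be the last search of the cycle, and suppose that $H<\nu\eta R/16$. By (6),

$$\ell:=\sum_{k=0}^m\|s_k\|\le\frac{4H}\eta\le\frac{\nu R}4,\qquad \frac\eta R\sum_{k=0}^mh_k\|p_k\|^2\le\frac{16H}{\eta R}\le\nu .$$

The ball in Lemma 4.1 has diameter at most $R/2$, so that lemma applies with $\delta=\eta/R$. The cycle therefore does not end in Step 4 or Step 6. It ends in Step 3, with $\Gamma_{m+1}\ge8/\eta^2$.

Put $w_k=\gamma_k/\Gamma_{m+1}$ for $0\le k\le m+1$. These weights are positive and sum to one. By (4),

$$\Big\|\sum_kw_kg_k\Big\|=\frac{\|p_{m+1}\|}{\Gamma_{m+1}}\le\sqrt{\frac2{\Gamma_{m+1}}}\le\frac\eta2 .$$

Moreover, $\|x_k-\bar x\|\le\ell$, so

$$\|g_k-g(\bar x)-\nabla^2f(\bar x)(x_k-\bar x)\|\le\delta\ell\le\eta/4 .$$

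When we average with the weights $w_k$, the linear terms cancel. Hence $\|g(\bar x)\|\le3\eta/4$, which contradicts the failure of the cycle. □

From now on, $C$ denotes constants that depend only on $\sigma$ and $\beta$. Define the *weight* of a stage as $J+Q$. Here $J$ is its number of cycles, and $Q$ is the sum of $\sqrt{t_k/\underline t}$ over all its searches.

**Lemma 4.3** *Suppose that $f(z)-f_*\le D$ at the start of a stage with tolerance $\eta$. Then the stage is finite, and*

$$J+Q\le1+C\Big(\frac{\sqrt{LD}}\eta+\frac{LD}{\eta^2}\Big).\tag{13}$$

*If $R$ is admissible for $\eta$, then also*

$$J+Q\le1+C\Big(\frac{\sqrt{LD}}\eta+D\sqrt{\frac L{R\eta^3}}\Big).\tag{14}$$

*Proof* No move of the current point increases $f$. Thus the values $H$ of the cycles sum to at most $D/\sigma$. Each cycle is finite by (6) and $t_k\ge\underline t$.

Put $X=\sqrt{LD}/\eta$. The first bound of Lemma 4.2 gives $J-1\le CX^2$, and hence $J-1\le CX\sqrt{J-1}$. By (6) and the Cauchy–Schwarz inequality over the cycles, $Q\le CX\sqrt J$. Therefore

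$$J+Q\le1+CX\big(1+\sqrt{J-1}\big).$$

Inserting $J-1\le CX^2$ proves (13). The second bound of Lemma 4.2 gives $J-1\le CD/(\eta R)$, which proves (14). □

**Lemma 4.4** *Algorithm 2 stops at a point with gradient norm at most $\epsilon$. Let $N$ be the total number of function and gradient evaluations, and let $W$ be the sum of the weights of all stages. Then $N\le C(W+\log L)$.*

*Proof* There are at most $I+1$ stages, and each is finite. Let $n_c$, $n_s$, $n_e$ and $n_r$ count all cycles, searches, expansions and reductions. Inspection of the algorithms gives

$$N\le2+3n_c+3n_s+n_e+2n_r,\qquad 1\le n_c+n_s\le W .$$

A search that returns $t_k$ makes at most

$$\log_{1/\beta}(t_k/\underline t)\le\frac{2}{1-\beta}\sqrt{t_k/\underline t}$$

expansions. Hence $n_e\le CW$. The step starts at $1$, never falls below $\underline t$, and rises by at most two levels at each restart. Therefore $n_r\le n_e+2n_c+\log_{1/\beta}(1/\underline t)$. These bounds prove the claim. □

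### 4.3 Complexity for General and for Polyak–Łojasiewicz Functions

**Theorem 4.1** *Let Assumption 3.1 hold, and put $\Delta=f(z_0)-f_*$. For every $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$, the RMFR method returns a point with gradient norm at most $\epsilon$. Its number $N$ of function and gradient evaluations satisfies*

$$N\le C\Big(\log L+\frac{L\Delta}{\epsilon^2}\Big).$$

*Suppose in addition that $f\in C^2$ and $\|\nabla^2f(x)-\nabla^2f(x')\|\le M\|x-x'\|^\alpha$ on $\mathbb R^n$, for some $M>0$ and $\alpha\in(0,1]$. Then*

$$N\le C\Big(\log L+\frac{\sqrt{L\Delta}}\epsilon+\Delta\,L^{1/2}M^{\frac1{2+2\alpha}}\,\epsilon^{-\frac{4+3\alpha}{2+2\alpha}}\Big).$$

*For a Lipschitz Hessian, the last term is $\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}$.*

*Proof* The tolerances of the stages are distinct numbers $\eta=2^i\epsilon$ with $0\le i\le I$. By (3),

$$I+1\le3\|g(z_0)\|/\epsilon\le3\sqrt{2L\Delta}/\epsilon .$$

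Take $D=\Delta$ in every stage. For the first claim, sum the geometric series arising from (13), and use $\epsilon^2<2L\Delta$ to absorb the lower-order terms. For the second claim, sum (14) with $R=(\eta/M)^{1/(1+\alpha)}$, which is admissible for $\eta$. Lemma 4.4 completes the proof. □

By the lower bounds in [17, 18], the leading term for $\alpha=1$ is optimal up to a constant factor among dimension-free bounds for first-order methods.

The same algorithm has an accelerated linear rate under the Polyak–Łojasiewicz inequality

$$\|g(x)\|^2\ge2\mu\,(f(x)-f_*)\qquad(x\in\mathbb R^n),\tag{15}$$

where $\mu>0$. This inequality holds for every uniformly convex function with modulus $\mu$. For the heavy-ball method with tuned parameters, local acceleration under (15) was studied in [20].

**Theorem 4.2** *Let Assumption 3.1 and (15) hold, with $f\in C^2$. Put $\kappa=L/\mu$ and $b=\|g(z_0)\|$.*

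*(a) Suppose that, for some $R_\mu>0$, $\|\nabla^2f(x)-\nabla^2f(x')\|\le\mu$ whenever $\|x-x'\|\le R_\mu$. Such an $R_\mu$ exists if the Hessian is uniformly continuous. Then*

$$N\le C\Big(\log L+\kappa\log\Big(2+\frac b{\mu R_\mu}\Big)+\sqrt\kappa\,\log\frac{2b}\epsilon\Big).$$

*(b) If the Hessian is $M$-Lipschitz with $M>0$, then*

$$N\le C\Big(\log L+\sqrt\kappa\,\Big(\frac{Mb}{\mu^2}\Big)^{1/4}+\sqrt\kappa\,\log\frac{2b}\epsilon\Big).$$

*Proof* By (3) and (15), $\kappa\ge1$. At the start of the stage with tolerance $\eta$, the value $f(z)$ is at most the value of $f$ at a point with gradient norm at most $2\eta$. That point is $z_0$ for the first stage, and the last average $\bar x$ for later stages. By (15), we may take $D=2\eta^2/\mu$ in Lemma 4.3. There are at most $C\log(2b/\epsilon)$ stages, and all have $\eta\le2b$.

(a) By (13), every stage has weight at most $C\kappa$. At most $C\log(2+b/(\mu R_\mu))$ stages have $\eta>\mu R_\mu$. For the others, $R=\eta/\mu$ is admissible, and (14) bounds the weight by $C\sqrt\kappa$.

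(b) With $R=\sqrt{\eta/M}$, (14) bounds the weight by $C\sqrt\kappa\,\big(1+(M\eta/\mu^2)^{1/4}\big)$. The terms containing $\eta$ form a geometric series.

In both cases, sum over the stages and apply Lemma 4.4. □

## 5 Nonconvergence of the MDY Conjugate Gradient Method

The global convergence of the *MDY* method is described as unknown in [6, Sect. 2]. The normalized directions $p_k$ give a negative answer for Wolfe line searches. Short steps make $\beta_k^{DY}$ exceed $\beta_k^{FR}$ by a fixed factor. For unmodified directions, Dai and Yuan [21] showed that such an excess can prevent convergence.

**Theorem 5.1** *Let $0<\sigma_1<\sigma_2<1$ and $\omega=1-\sigma_2$. Apply the MDY method to*

$$f(x)=\tfrac12x^TAx,\qquad A=\operatorname{diag}(1,1+\zeta),\qquad x_0=(1,1)^T,$$

*taking $\omega$ times the exact step at every iteration. All steps satisfy the strong Wolfe conditions*

$$f(x_{k+1})\le f(x_k)+\sigma_1t_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma_2|g_k^Td_k| .$$

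*Nevertheless, $\inf_k\|g_k\|>0$ for all sufficiently small $\zeta>0$.*

*Proof* Define $p_k$ and $h_k$ as before. Then $h_k=\omega/(p_k^TAp_k)$, and

$$g_{k+1}^Tp_k=-\sigma_2,\qquad f(x_k)-f(x_{k+1})=\tfrac12(1+\sigma_2)h_k .$$

These identities give the strong Wolfe conditions. They also show that no gradient vanishes and that $y_k^Td_k=\omega G_k>0$. Thus the iteration is well defined for all $\zeta\ge0$, and each $p_k$ depends continuously on $\zeta$.

By (1), $p_{k+1}-p_k/\omega$ is a multiple of $g_{k+1}=g_k+h_kAp_k$. Hence $\tau_k=\det(g_k,p_k)$ satisfies

$$\tau_0=0,\qquad \tau_{k+1}=\frac{\tau_k}\omega-\zeta u_k,\qquad u_k=\frac{p_{k,1}\,p_{k,2}}{p_k^TAp_k}\in\Big[-\frac12,\frac12\Big].$$

It follows that $\omega^k\tau_k\to-\zeta\sum_{j\ge0}\omega^{j+1}u_j$.

This series converges uniformly in $\zeta\ge0$, so its sum is continuous. At $\zeta=0$, every $p_j$ is parallel to $(1,1)^T$, and $u_j=\frac12$. The sum is therefore positive for small $\zeta>0$, and then $|\tau_k|$ grows geometrically. For large $k$,

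$$f(x_k)-f(x_{k+1})\le h_k\le\frac1{\|p_k\|^2}\le\frac{G_k}{\tau_k^2}\le\frac{2(1+\zeta)}{\tau_k^2}\,f(x_k).$$

The relative decreases are summable and every $f(x_k)$ is positive, so $\lim f(x_k)>0$. Since $G_k\ge2f(x_k)$, the claim follows. □

## 6 Conclusions

A classical conjugate gradient direction can attain the optimal first-order complexity for nonconvex functions with Lipschitz gradient and Hessian, although its steps come only from Armijo comparisons. The line search error need not be small or tend to zero. Its effect is controlled by the grid on which the steps lie. The same method adapts to Hölder Hessians and to the Polyak–Łojasiewicz inequality without knowing their constants.

The complexity bounds concern *MFR* with the restarts and the two-sided search of Sect. 3, and the returned point may be an average of iterates. They are not claimed for the unrestarted hybrids of [6]. The constants have not been optimized, and they deteriorate as $\sigma\to0$ or as $\beta$ approaches $0$ or $1$. The practical performance of *RMFR* has not been tested.
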